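# Lower Bounds for Recursion without Triangles: The Synchronous Class of Tuple-Generating Dependencies

Claude

*Autonomous unpublished manuscript*

## Abstract

The triangularly-guarded (TG) class of Asuncion and Zhang asks for no guard when a recursion replaces all of its variables. We study what can be proved about such recursion. Since TG itself turns out to be undecidable, we isolate the *synchronous* sets of tuple-generating dependencies (TGDs). These consist of frontier-guarded rules that grow a forest of nulls, followed by full rules whose recursion moves all variables through the forest by the same amount.

Conjunctive query answering for this class is decidable over arbitrary databases and is Tower-complete. For every $k$, one fixed set is $k$-ExpSpace-hard in data complexity. Over finite models, query answering is undecidable for a fixed synchronous set of arity two. Admitting rules with any one pair of unequal speeds makes unrestricted query answering undecidable as well.

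The sets in our lower bounds belong to TG as they stand under its revised definition, and after reification under the original one. Thus even a decidable part of TG has neither an elementary complexity bound nor the finite model property.

## 1 Introduction

Given a database $D$, a set $\Sigma$ of TGDs and a Boolean conjunctive query $Q$, the problem BCQ-Ans asks whether $D\cup\Sigma\models Q$. It is undecidable [Beeri and Vardi, 1981]. The best known decidable classes rely on a terminating chase [Fagin et al., 2005], a tree-like chase [Baget et al., 2011; Calì et al., 2013], or first-order rewriting [Calì et al., 2012]. Recursive queries can also be handled over tree-like structures when their recursion is monadic or guarded apart from fixed parameters [Bourhis et al., 2014].

Guarded and sticky TGDs moreover have the finite model (FM) property: a query that is not entailed fails in some finite model [Bárány et al., 2014; Gogacz and Marcinkowski, 2017]. Bounded treewidth alone does not ensure this [Ostropolski-Nalewaja and Thomazo, 2026]. Decidable classes of arbitrarily high elementary data complexity are known [Hanisch and Krötzsch, 2024], but their chase terminates, so they have the FM property.

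Asuncion and Zhang [2018a; 2018b] proposed TG as a common extension of seven decidable classes. They require a guard only for a *recursive triangular-component*, a pattern in which a variable is retained through a recursion and joined to a new partner in each round. They state that TG has the FM property and that its BCQ-Ans problem is in 4-ExpTime [2018a, Theorems 3 and 5(2)]. Their definition admits recursion of the following kind.

**Example 1.** Let $\Sigma_1$ contain these rules for all $e,f\in\{\mathsf{mother},\mathsf{father}\}$:

$$\mathsf{person}(Y)\to\exists Z\; e(Y,Z)\wedge\mathsf{person}(Z),$$
$$\mathsf{sg}(X,Y)\wedge e(X,X')\wedge f(Y,Y')\to\mathsf{sg}(X',Y').$$

From $\{\mathsf{person}(c),\mathsf{sg}(c,c)\}$, the chase builds a clique on the $2^n$ ancestors of generation $n$, for every $n$. The recursion is unguarded, but it retains no variable.

Both statements about TG are false, since up to reification TG contains every set of TGDs (Proposition 1). The question is then how much of this exemption can be saved, and at what price. We show that decidability survives when all variables move at the same speed, and is lost when any pair of unequal speeds is added. In the decidable case, the complexity is non-elementary and reasoning over finite models is undecidable. To our knowledge, no published class of TGDs has been shown to combine decidable unrestricted BCQ-Ans with undecidable finite BCQ-Ans.

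Section 2 fixes notation and recalls the tools we use. Section 3 defines the synchronous class and relates it to TG. Section 4 proves the main results and closes with some remarks.

## 2 Preliminaries

### 2.1 TGDs, BCQ-Ans and chase

Predicates have positive arity. A TGD is a constant-free rule $\Phi(\mathbf X,\mathbf Y)\to\exists\mathbf Z\,\Psi(\mathbf Y,\mathbf Z)$ whose body and head are nonempty conjunctions of atoms. Its *frontier* is $\mathbf Y$. It is *full* if $\mathbf Z$ is empty, and *frontier-guarded* if one body atom contains all of $\mathbf Y$.

The *predicate graph* of a finite set $\Sigma$ has an edge from each body predicate of a rule to each head predicate of that rule. Its strongly connected components are the *strata*.

A *model* of $D\cup\Sigma$ is an instance that contains $D$ and satisfies $\Sigma$. We write $D\cup\Sigma\models Q$ if $Q$ holds in all models. *Finite* BCQ-Ans asks whether it holds in all finite models.

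To obtain $\mathsf{chase}(D,\Sigma)$, replace each existential variable by a Skolem function of the frontier and take the least model. This model maps homomorphically into every model, so it satisfies exactly the entailed BCQs.

Let $\exp_0(n)=n$ and $\exp_{k+1}(n)=2^{\exp_k(n)}$. Tower is the class of problems decidable in time $\exp_{f(n)}(1)$ for some elementary $f$. Completeness for it is under elementary reductions [Schmitz, 2016].

### 2.2 Regular relations

The *convolution* of a tuple of words is obtained by writing the words one below another, **aligned at their right ends** and padded on the left, and reading each column as a letter. A relation is *regular* if its convolutions form a regular language. Reversing all words turns this into the usual notion of an automatic relation. We use two standard facts.

- **(F1)** A relation that is first-order definable from regular relations over a regular domain is regular [Blumensath and Grädel, 2000].
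- **(F2)** Consider the tree $\Lambda^*$ over a finite alphabet, with the functions $w\mapsto w\lambda$ and with regular sets as unary predicates. Every set of nodes definable in monadic second-order logic (MSO) is regular [Rabin, 1969].

Both facts are effective. For formulas with a bounded number of quantifier alternations, they cost a bounded number of exponentials.

By (F2), if a first-order condition on finitely many sets of nodes has a least solution, then that solution is regular. Indeed, a node belongs to it exactly when it belongs to every solution.

### 2.3 Triangular-components

The *extension* $\Sigma^+$ of [Asuncion and Zhang, 2018a, Definition 1] starts from the body–head pairs of $\Sigma$ and is closed under the following step. Rename two pairs $\langle B_1,H_1\rangle$ and $\langle B_2,H_2\rangle$ apart, take a most general unifier $\eta$ of a subset of $H_1$ with a set $B'\subseteq B_2$, and form

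$$\langle B_1\eta\cup(B_2\eta\setminus B'\eta),\;H_2\eta\rangle .$$

We call this the *original* definition. The *revised* one [2018b] unifies just one head atom with one body atom.

We need only part of the definition of a recursive triangular-component (RTC). By Conditions 1–4 of Definition 2 in either paper, an RTC provides $\langle B,H\rangle\in\Sigma^+$, $\mathbf a\in B$ and $\mathbf c\in H$ such that:

- **(R1)** two distinct variables of $\mathbf c$ occur in $B$;
- **(R2)** $\mathbf a$ and $\mathbf c$ share a variable;
- **(R3)** $\mathbf a$ and $\mathbf c$ have the same predicate, or some pair in $\Sigma^+$ has the predicate of $\mathbf c$ in its body and that of $\mathbf a$ in its head.

A set with no RTC belongs to TG.

## 3 Synchronous TGDs

### 3.1 Recursion at equal speeds

We first separate the rules that create nulls from those that travel over them.

**Definition 1 (*Two-layer sets*).** A set $\Sigma=\Gamma\cup\Pi$ is *two-layer* if:

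1. every rule of $\Gamma$ is frontier-guarded, and has exactly one frontier variable unless it is full;
2. every rule of $\Pi$ is full and has one head atom, whose predicate does not occur in $\Gamma$.

A body atom of a rule in $\Pi$ is *recursive* if its predicate is in the stratum of the head. A binary predicate $e$ is a *step predicate* if it occurs in heads of $\Sigma$ only as $e(Y,Z)$ with $Y$ universal and $Z$ existential.

A *step path* in a rule follows distinct body atoms with step predicates, traversing each forwards or backwards. Its *displacement* is the number of forward steps minus the number of backward steps.

**Definition 2 (*Synchronous TGDs*).** A two-layer set is *synchronous* if, for each recursive atom $\mathbf a$ of each rule in $\Pi$, there is an integer $d$ such that every variable of $\mathbf a$ is reached from some head variable by a step path of displacement $d$.

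A rule may have several recursive atoms, each with its own $d$. Its other atoms are unrestricted, and so is the database.

**Example 2.** The set $\Sigma_1$ is synchronous, with $d=-1$. Keep only the $\mathsf{sg}$-rules with $e=f$, and take

$$D=\{\mathsf{person}(c),\mathsf{person}(c'),\mathsf{mother}(c,c),\mathsf{father}(c,c),\mathsf{sg}(c,c')\}.$$

Write a null as a constant followed by a word of Skolem symbols. The first argument of $\mathsf{sg}$ can wait on the loops at $c$ while the second moves on. Hence $\mathsf{sg}(cu,c'v)$ holds exactly when $u$ is a suffix of $v$. Equal speeds therefore do not keep the arguments at equal depths. This is why we align words on the right.

### 3.2 Relation to triangular guardedness

**Definition 3 (*Plain sets and reification*).** A two-layer set is *plain* if no head atom repeats a variable, every rule of $\Gamma$ has one frontier variable, and no recursive atom shares a variable with the head of its rule.

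The *reification* of a database, query or set of TGDs replaces each atom $p(t_1,\dots,t_r)$ by $p_1(W,t_1)\wedge\dots\wedge p_r(W,t_r)$, with a fresh $W$ for each atom. This $W$ is a constant in a database, universal in a rule body, and existential in a head or query.

**Proposition 1 (*Sets without RTCs*).**

1. A plain two-layer set has no RTC under the revised definition.
2. The reification of any set of TGDs has no RTC under either definition. Reifying $D$, $\Sigma$ and $Q$ changes neither the unrestricted nor the finite answer.

*Proof.* (1) We claim that for all $\langle B,H\rangle\in\Sigma^+$ and $\mathbf c\in H$:

- (a) $\mathbf c$ repeats no variable, and every predicate of $B$ has a path to that of $\mathbf c$;
- (b) if $\mathbf c$ comes from $\Gamma$, at most one of its variables occurs in $B$;
- (c) if $\mathbf c$ comes from $\Pi$, it shares no variable with an atom of $B$ in its own stratum.

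These hold for the rules. Suppose that $\mathbf b\in B_2$ is resolved with an atom of $H_1$. That atom repeats no variable, so the unifier leaves $\langle B_2,H_2\rangle$ unchanged up to renaming.

The atoms replacing $\mathbf b$ contain only variables of $\mathbf b$ and fresh variables, and their predicates have paths to that of $\mathbf b$. In particular, if one of them is in the stratum of $\mathbf c\in H_2$, then so is $\mathbf b$. Thus (a)–(c) are preserved.

In an RTC, (a) and (R3) put $\mathbf a$ and $\mathbf c$ in one stratum. Then (R1) contradicts (b), or (R2) contradicts (c).

(2) Each reified head atom is binary and contains a variable that is absent from the body. Resolution preserves this, because the unifier does not touch variables that occur only in $H_2$. So (R1) never holds.

A countermodel is reified by adding one new element per atom. Conversely, from a countermodel over the reified schema, define $p(\mathbf t)$ by $\exists W\bigwedge_i p_i(W,t_i)$. Both operations produce countermodels and preserve finiteness. ∎

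By part 2, BCQ-Ans under TG is undecidable.

## 4 Main Results and Concluding Remarks

We begin with the upper bound. In a two-layer set all Skolem functions are unary. Let $F$ be the set of these functions and $C$ the set of constants of $D$, which we may assume nonempty. Writing $tf$ for $f(t)$, all terms are words in $CF^*$. The functions $t\mapsto tf$ are regular relations.

The next proof treats a whole tuple of terms as one stack. For programs with only one functional argument per atom, finite representations of the least model go back to Chomicki and Imieliński [1993].

**Theorem 1 (*Regular chase*).** Let $\Sigma=\Gamma\cup\Pi$ be synchronous with $h$ strata, and let $D$ be any database. Every relation of $\mathsf{chase}(D,\Sigma)$ is regular, and BCQ-Ans is decidable in time $\exp_{O(h)}(|D|+|\Sigma|+|Q|)$.

*Proof.* **The lower layer.** Call an atom *local* if its terms all lie in $C$, or all lie in $\{t\}\cup tF$ for some $t$. Every atom derived by $\Gamma$ is local: an existential rule has one frontier variable, and a full rule takes its head terms from one local atom.

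A set of local atoms is described by finitely many subsets of $CF^*$. There is one subset for each predicate and each argument pattern over $\{\varepsilon\}\cup F$, and finitely many more record the atoms over $C$. Being a model of $D$ and the Skolemized $\Gamma$ is a first-order condition on these subsets. By (F2) its least solution is regular. By (F1), so is every relation that is not a head predicate of $\Pi$.

We now take the strata of head predicates of $\Pi$ in topological order. Let $P$ be the current one and $n$ its largest arity. The nonrecursive atoms in rules for $P$ already denote regular relations.

**Coding tuples by words.** Consider $n$ registers that hold terms and initially all contain a fixed constant. An *instruction* updates all registers at once. Each register receives either a specified constant, or the old content of a specified register followed by a specified $f\in F$.

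Let $\Lambda$ be the finite set of instructions, and let $\mathrm{val}(w)$ be the tuple produced by $w\in\Lambda^*$. For $p\in P$ of arity $r$, let $p[w]$ be the $p$-atom on the first $r$ entries of $\mathrm{val}(w)$. Put

$$S_p=\{w\mid p[w]\in\mathsf{chase}(D,\Sigma)\}.$$

A relation $R\subseteq(CF^*)^n$ is regular if and only if $\mathrm{val}^{-1}(R)$ is regular.

For one direction, a finite transducer reads $w$ from right to left. It remembers which register each final value descends from, and outputs the convolution of $\mathrm{val}(w)$ from right to left.

For the other, each column of a convolution can be read as an instruction. The letter $f$ in row $i$ appends $f$ to register $i$, a constant loads that constant, and padding loads the fixed constant. The resulting word evaluates to the given tuple.

It therefore suffices to show that each $S_p$ is regular.

**Locality.** For $w\in\Lambda^*$ and $m\ge1$, let

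$$A_m(w)=\{tu\mid t\text{ occurs in }\mathrm{val}(w),\ u\in F^m\}\ \cup\ \{cu\mid c\in C,\ u\in F^*,\ |u|<m\}.$$

The tuples $\mathrm{val}(wv)$ with $|v|=m$ are exactly the $n$-tuples over $A_m(w)$.

Every step atom of the chase either joins two constants or has the form $e(t,tf)$. In both cases, a forward step leads from $A_m(w)$ into $A_{m+1}(w)$. For $m\ge2$, a backward step leads from $A_m(w)$ into $A_{m-1}(w)$.

Let $\ell$ exceed the number of atoms in every rule body. It follows that a match of a step path of displacement $d$ leads from $A_\ell(w)$ into $A_{\ell+d}(w)$, where $1\le\ell+d<2\ell$.

**The fixpoint.** Take a rule with head predicate $p\in P$ and recursive atoms $\mathbf a_1,\dots,\mathbf a_k$, where $k\ge0$. Let $p_1,\dots,p_k$ be their predicates.

For words $v,v_1,\dots,v_k$ of length less than $2\ell$, let $G$ be the set of all $w$ for which some assignment maps the head to $p[wv]$, each $\mathbf a_i$ to $p_i[wv_i]$, and the nonrecursive atoms into the chase. This condition on $\mathrm{val}(w)$ is existentially definable from regular relations, so $G$ is regular.

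For every such choice of rule and words, impose on unknown sets $(X_p)_{p\in P}$ the condition

$$\forall w\;\big(w\in G\wedge wv_1\in X_{p_1}\wedge\dots\wedge wv_k\in X_{p_k}\to wv\in X_p\big).\tag{1}$$

Require also that $X_p$ contain the regular set $\{w\mid p[w]\in D\}$.

The sets $S_p$ form a solution. To see that it is the least, take any solution. We show, by induction on the derivation of an atom $\alpha$ of the chase, that $p[w']=\alpha$ implies $w'\in X_p$.

This is immediate for $\alpha\in D$. Otherwise write $w'=wv$ with $|v|=\ell$, or with $w=\varepsilon$ if $|w'|<\ell$. In either case the terms of $\alpha$ lie in $A_\ell(w)$. Consider the rule application that derives $\alpha$. By synchrony and locality, all terms in the image of $\mathbf a_i$ lie in one set $A_{\ell+d_i}(w)$. That image is therefore $p_i[wv_i]$ for some $v_i$ of length $\ell+d_i$. Then $w\in G$, and $wv_i\in X_{p_i}$ by induction. Condition (1) gives $w'\in X_p$.

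By (F2), each $S_p$ is regular.

**Cost.** Each stage uses formulas of at most exponential size and bounded alternation, so it costs a bounded number of exponentials. Finally, $Q$ is evaluated by (F1). ∎

The lower bounds use the query $Q_0=\exists X\,\mathsf{goal}(X)$ and, for an alphabet $\Delta$, the rules

$$\Gamma_\Delta:\qquad \mathsf{node}(Y)\to\exists Z\;e_a(Y,Z)\wedge\mathsf{node}(Z)\qquad(a\in\Delta).$$

The first of them adapts the yardstick method of Stockmeyer [1974] to a setting without negation.

**Theorem 2 (*Computational complexities*).** BCQ-Ans for synchronous sets is Tower-complete, and is elementary for each fixed set. For every $k\ge1$, there is a fixed synchronous set for which answering $Q_0$ is $k$-ExpSpace-hard in data complexity. Both lower bounds hold for plain sets of arity at most three.

*Proof.* The upper bounds follow from Theorem 1.

**Machines.** Fix two deterministic one-tape machines that work between end markers. The *counter* counts in binary through all its cells and then accepts. The *universal machine* simulates the machine and input coded on its tape, with constant-factor space overhead for each simulated machine. It never accepts after running out of space.

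Write configurations as words of length $T\ge4$, markers included, with the state attached to the scanned cell. Let halting configurations repeat. The concatenation $s$ of the configurations of a run satisfies

$$s[i+T]=g(s[i-1],s[i],s[i+1])\qquad(i\ge0),\tag{2}$$

where $s[-1]$ is the blank $\square$ and $g$ depends only on the machine. Let $\Delta$ contain $0$, $1$ and all symbols of these configurations. The lower layer is $\Gamma_\Delta$.

**Database.** The database consists of two disjoint paths of step atoms, each beginning with a loop. The predicate $\mathsf{node}$ holds of every constant.

Every term $t$ of the chase then has exactly one incoming step atom. Following these atoms backwards spells an infinite word $t[0]t[1]\cdots$, the *history* of $t$. Every finite word begins the history of some term.

Given an input $x$ and a number $n\ge|x|+4$, choose the paths so that their last constants have histories $0^n111\cdots$ and $\square x\square\square\cdots$. Mark these two constants with $\mathsf{ruler}_0$ and $\mathsf{input}$, respectively.

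**Scanners.** A *scanner* is a finite automaton that reads the histories of $r\le3$ terms in lockstep. It may apply previously defined unary predicates to its current terms. A transition from $q$ to $q'$ on $(a_1,\dots,a_r)$ becomes the rule

$$q'(X'_1,\dots,X'_r)\wedge\bigwedge_{i\le r} e_{a_i}(X'_i,X_i)\wedge\mathit{tests}(X_1,\dots,X_r)\to q(X_1,\dots,X_r).$$

An accepting state $q$ gets the rule $\bigwedge_i\mathsf{node}(X_i)\to q(X_1,\dots,X_r)$.

These rules are plain and synchronous. The predicate of the initial state holds of a tuple exactly when the scanner accepts an initial segment of its histories. Each scanner below has its own predicates, and $q$ denotes its initial state.

**Rulers.** A unary predicate is a *$T$-ruler* if it is nonempty and holds only of terms whose history begins with $0^T1$. Thus $\mathsf{ruler}_0$ is an $n$-ruler.

Suppose that $\mathsf{ruler}_j$ is a $T$-ruler. For $a\in\Delta$, a scanner on $(R,U)$ checks that $U$ has $a$ where $R$ has its first $1$. The rule

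$$\mathsf{ruler}_j(R)\wedge q(R,U)\to\mathsf{ahead}_{j,a}(U)$$

then defines the terms with $U[T]=a$. Using these predicates as tests, a later scanner learns $U[i+T]$ while reading $U[i]$.

For either machine, a scanner on $(R,U,V)$ with $\mathsf{ruler}_j(R)$ can now do the following:

- check that $U[0]\cdots U[T-1]$ is the initial configuration, locating $T$ by means of $R$;
- at step $i+1$, check equation (2) for $U$ at $i$;
- accept at the first position $L\ge T$ where $U$ carries an accepting state.

By induction on positions, all letters of $U$ read in an accepting scan agree with $s$. Conversely, if the machine accepts, any $U$ whose history begins with a long enough prefix of $s$ passes these checks.

For $j<k$, use the counter on a blank tape, and check also that the history of $V$ begins with $0^L1$. The rule

$$\mathsf{ruler}_j(R)\wedge q(R,U,V)\to\mathsf{ruler}_{j+1}(V)$$

defines an $L$-ruler, where $L\ge T\cdot2^{T-2}\ge2^T$.

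For $j=k$, use the universal machine, comparing the inner cells of its initial configuration with $V$. Add

$$\mathsf{ruler}_k(R)\wedge\mathsf{input}(V)\wedge q(R,U,V)\to\mathsf{goal}(U).$$

**Hardness.** The resulting set depends only on $k$ and has $O(k)$ rules. It entails $Q_0$ exactly when the universal machine accepts $x$ on a tape of a certain length $T_k\ge\exp_k(n)$.

For a language in $k$-ExpSpace, let $x$ code its decider and an input. A polynomially large $n$ then provides enough space. For a language in Tower, choose $k$ elementary in the input length. ∎

We turn to finite models. In a finite model, a variable that follows one edge label long enough enters a cycle. There it can wait while appearing to move, so a synchronous rule can imitate one that retains a variable.

This use of padding follows an idea of Kopczyński [2016] for visibly pushdown languages. Barceló et al. [2023] prove a related undecidability result for separating automatic relations by a fixed number of products of regular languages. Here the size of the finite model is not bounded in advance.

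**Theorem 3 (*Finite models*).** There are a fixed plain synchronous set $\Sigma$ of arity two and a computable family of databases $D_z$ such that:

1. $D_z\cup\Sigma\not\models Q_0$ for every $z$;
2. it is r.e.-complete to decide whether $D_z\cup\Sigma$ has a finite model falsifying $Q_0$.

In particular, finite BCQ-Ans under $\Sigma$ is undecidable.

*Proof.* Fix a deterministic queue automaton with alphabet $\Delta$ and initial state $q_0$. Each transition removes the front letter and appends a nonempty word. The automaton halts when no transition applies. Choose it so that halting from a given nonempty queue $z$ is r.e.-complete. The usual simulation, which rotates a Turing machine configuration through the queue, provides such an automaton.

**Rules.** Take $\Gamma_{\Delta\cup\{\flat\}}$, where $\flat$ is a new letter. Write $p\xrightarrow{a,b}p'$ for

$$p(X,Y)\wedge e_a(X,X')\wedge e_b(Y,Y')\to p'(X',Y').$$

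The set $\Pi$ contains:

- $\mathsf{eq}\xrightarrow{a,a}\mathsf{eq}$, $\ \mathsf{eq}\xrightarrow{\flat,a}\mathsf{lt}$ and $\mathsf{lt}\xrightarrow{\flat,a}\mathsf{lt}$, for $a\in\Delta$;
- for each transition from $q$ to $q'$ that removes $a$ and appends $b_1\cdots b_m$, a chain from $q$ to $q'$ labelled $(a,b_1),(\flat,b_2),\dots,(\flat,b_m)$, with fresh intermediate predicates;
- $p\xrightarrow{\flat,\flat}p$ for each *state predicate* $p$, meaning $\mathsf{eq}$, $\mathsf{lt}$, the automaton states and the intermediate predicates;
- $q(X,Y)\wedge\mathsf{lt}(X,Y)\wedge\mathsf{lt}(X,X)\to\mathsf{goal}(X)$, for each automaton state $q$.

The constants of $D_z$ are the prefixes of $z$. For each prefix $u$, the database contains $\mathsf{node}(u)$ and $e_\flat(u,u)$. It contains $e_a(u,ua)$ whenever $ua$ is a prefix. Finally, it contains $\mathsf{eq}(\varepsilon,\varepsilon)$ and $q_0(\varepsilon,z)$.

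**An infinite countermodel.** On the domain $\Delta^*$, take $D_z$ and all atoms $\mathsf{node}(u)$, $e_a(u,ua)$ and $e_\flat(u,u)$. Let $J$ be the closure of this instance under $\Pi$.

In $J$, the relation $\mathsf{eq}$ is equality and $\mathsf{lt}$ is the proper-prefix order. An atom $q(x,y)$ holds exactly when some path of transitions from $q_0$ to $q$ removes $x$ and appends a word $w$ with $y=zw$. Such a path need not be a run. Since $\mathsf{lt}$ is irreflexive, $J$ falsifies $Q_0$. This proves part 1.

**If the automaton halts, a finite countermodel exists.** Let $K$ exceed both $|z|$ and the length of the run. Let $\lfloor u\rfloor$ be $u$ truncated to its first $K$ letters, and consider the image of $J$ under this map.

Because $\lfloor\lfloor u\rfloor a\rfloor=\lfloor ua\rfloor$, each $e_a$ is a total function in the image. So the image contains $D_z$ and satisfies the existential rules and all arrow rules. It remains to show that no $\mathsf{goal}$-rule applies.

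Suppose that $q(t,t')$, $\mathsf{lt}(t,t')$ and $\mathsf{lt}(t,t)$ hold in the image. The last atom forces $|t|=K$, and the second then forces $t'=t$. Hence some path of transitions from $q_0$ removes $x$ and appends $w_1w_2\cdots$, where $x$ and $zw_1w_2\cdots$ have a common prefix of length $K$.

Assume that its first $i<K$ transitions are those of the run. The word $zw_1\cdots w_i$ has length at least $i+1$. Its $(i+1)$-th letter is the front of the queue, and equals the $(i+1)$-th letter of $x$. By determinism, the next transition of the path also belongs to the run. So the run has at least $K$ steps, a contradiction.

**If the automaton runs forever, every finite model $I$ satisfies $Q_0$.** For each $\mathsf{node}$-element $t$ of $I$ and each $a\in\Delta\cup\{\flat\}$, choose a $\mathsf{node}$-element $t\cdot a$ with $e_a(t,t\cdot a)\in I$. Use the atom of $D_z$ whenever there is one.

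As $I$ is finite, there is $N\ge1$ such that $t\cdot\flat^{2N}=t\cdot\flat^N$ for all such $t$. Call $t$ *stable* if $t\cdot\flat^N=t$, and put

$$t*a=t\cdot a\flat^{2N-1}.$$

All constants and all elements $t*a$ are stable. Moreover, $t*\flat=t$ for stable $t$.

For $u=a_1\cdots a_m\in\Delta^*$, let $[u]=\varepsilon*a_1*\dots*a_m$, evaluated from the left. Then $[u]=u$ for every prefix $u$ of $z$.

If $p(t,t')\in I$ and $p\xrightarrow{a,b}p'$ is a rule, then $p'(t*a,t'*b)\in I$. To see this, apply that rule once and the padding rule for $p'$ another $2N-1$ times. By induction on derivations,

$$p(u,v)\in J\quad\Longrightarrow\quad p([u],[v])\in I$$

for every state predicate $p$.

After $i$ steps of the run, let $q_i$ be the state, $x_i$ the word removed, and $y_i$ the word $z$ followed by everything appended. Then $x_i$ is a proper prefix of $y_i$, and of $x_j$ for all $j>i$. By finiteness, there are $i<j$ with $[x_i]=[x_j]$. So $I$ contains

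$$q_i([x_i],[y_i]),\qquad\mathsf{lt}([x_i],[y_i]),\qquad\mathsf{lt}([x_i],[x_i]),$$

and therefore $\mathsf{goal}([x_i])$.

Thus a finite countermodel exists exactly when the automaton halts on $z$. ∎

Consequently, for this fixed $\Sigma$, no computable function of $|D_z|$ bounds the number of nulls in a smallest finite countermodel, even among the databases that have one.

We next show that equal speeds are needed. For $d\neq0$, let $e^d(X,X')$ be a path of $|d|$ atoms over the step predicate $e$, with fresh inner variables. It runs forwards if $d>0$ and backwards if $d<0$. Let $e^0(X,X')$ be $e(X,W)\wedge e(X',W)$ with $W$ fresh. A *$(d_1,d_2)$-rule* has the form

$$p(X,Y)\wedge e^{d_1}(X,X')\wedge e^{d_2}(Y,Y')\to q(X',Y').$$

**Theorem 4 (*Unequal speeds*).** Fix any integers $d_1\ne d_2$. There is a fixed plain two-layer set for which answering $Q_0$ is undecidable, and in which every rule of $\Pi$ either meets the condition of Definition 2 or is a $(d_1,d_2)$-rule.

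*Proof.* Fix a two-counter machine whose halting problem on inputs $(n,0)$ is undecidable [Minsky, 1967]. Put $\delta=|d_1-d_2|$ and $m=|d_1|+|d_2|$. Let $\Gamma$ consist of

$$\mathsf{node}(Y)\to\exists Z\;e(Y,Z)\wedge\mathsf{node}(Z),$$
$$\mathsf{zero}(X)\wedge e(X,Y)\to\mathsf{pos}(Y),\qquad \mathsf{pos}(X)\wedge e(X,Y)\to\mathsf{pos}(Y).$$

The database is an $e$-path of $\mathsf{node}$-constants $c_0,\dots,c_{m+\delta n}$, together with $\mathsf{zero}(c_m)$ and $q_0(c_{m+\delta n},c_m)$. Its chase under $\Gamma$ is homomorphically equivalent to the instance that extends this path to an infinite chain $c_0,c_1,\dots$, with $\mathsf{pos}(c_i)$ exactly for $i>m$. We may therefore evaluate $\Pi$ on that chain, where $e^0$ is equality.

Represent the configuration $(q,i,j)$ by $q(c_{m+\delta i},c_{m+\delta j})$. The counters are changed as follows:

- A $(d_1,d_2)$-rule followed by a $(-d_2,-d_2)$-rule moves only the first argument, by $d_1-d_2$.
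- A $(d_1,d_2)$-rule followed by a $(-d_1,-d_1)$-rule moves only the second argument, by $d_2-d_1$.
- A $(0,0)$-rule with its head arguments exchanged swaps the two arguments.

Hence either counter can be incremented or decremented. The margin $m$ keeps all intermediate positions on the chain. Tests are $(0,0)$-rules with an extra $\mathsf{zero}$- or $\mathsf{pos}$-atom. All these rules other than the $(d_1,d_2)$-rules meet the condition of Definition 2.

Translate each instruction using fresh intermediate predicates, and add $q_{\mathrm{halt}}(X,Y)\to\mathsf{goal}(X)$. The set is plain, and it entails $Q_0$ exactly when the machine halts. ∎

**Corollary 5 (*A decidable part of TG*).** Under either definition, TG has a subclass for which BCQ-Ans is decidable and Tower-complete, while finite BCQ-Ans is undecidable.

*Proof.* For the revised definition, take the plain synchronous sets. For the original one, take their reifications. Proposition 1 and Theorems 1–3 give everything except the upper bound for a reified set with an arbitrary database $D'$ and query.

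For that case, let $D$ contain $p(\mathbf t)$ whenever $D'$ satisfies $\exists W\bigwedge_i p_i(W,t_i)$. Take the union of $D'$ with the reification of $\mathsf{chase}(D,\Sigma)$, using fresh nulls as the new elements.

This union is a model of the reified rules. It maps into every model of $D'$ and those rules, by the translation in Proposition 1(2). Its new elements are tuples of the chase, so it is first-order interpretable in regular relations. Queries over it are therefore decided by (F1), within a bounded number of further exponentials. ∎

We have shown that recursion which retains no variable does lead to a decidable class of TGDs, provided that all variables move at the same speed over the forest of nulls. On that class, the 4-ExpTime bound stated for TG cannot be replaced by any elementary bound, and it is undecidable whether a given input has a finite countermodel.

We do not claim that the synchronous class unifies the seven classes considered by Asuncion and Zhang. Theorem 4 rules out further speeds, but not extensions of other kinds. It remains open whether existential rules with larger frontiers can be admitted, and what the exact complexity is for a fixed number of strata.
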